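# On the Existence of Finite-Dimensional Predictors for Stochastic Optimal Control with Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In delayed linear-quadratic (LQ) control with multiplicative noise, the optimal control is a time-varying gain applied to a finite-dimensional predictor. This paper asks which other problems have an optimal feedback of this kind. The predictor may be any continuous finite-dimensional function of the last measurement and the pending inputs. It may depend on the cost, but not on the remaining horizon. We consider control-affine diffusions whose coefficients have bounded derivatives, with a quadratic control penalty.

First, if an explicit commutator condition fails and the controls are bounded, then for each sufficiently small delay an open dense set of rapidly decreasing costs admits no predictor. For linear systems this holds for every delay. If the condition holds, a deterministic predictor is exact for all costs and delays, provided the system is uniformly elliptic, affine, or analytic with additive or one-dimensional noise.

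Second, for unconstrained drift control through a constant invertible matrix, we determine which smooth costs with bounded second and higher derivatives admit predictors for arbitrarily small delays. We do this in dimension one, and in every dimension under strict convexity of the terminal cost and a spanning condition on the noise. In dimension one, apart from explicit degenerate costs, only three cases occur: no noise, linear dynamics with additive noise, and LQ problems.

## 1 Introduction

A delay between measurement and control makes a control problem infinite dimensional. The controller must take into account the last measurement and the whole path of inputs whose effect has not yet been observed. Most explicit solutions compress these data into a finite-dimensional predictor.

This compression is known to be exact in three main situations. For linear systems with additive noise, it goes back to Kleinman [1] and to the reduction of Artstein [2]. For nonlinear systems without noise, Krstic [3] uses the flow of the plant as the predictor. The third situation is LQ control with multiplicative noise, where the usual separation argument is unavailable. Zhang and Xu [4] showed that the optimal control is nevertheless a feedback of the conditional mean of the state. Ma, Xu and Zhang [5] derived this feedback by discretizing the delayed forward-backward stochastic differential equations (D-FBSDEs) of the maximum principle. Two input channels were treated in [6].

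For more general problems, Gozzi and Masiero [7] work with Bellman equations in a Hilbert space, and Saporito and Zhang [8] with a path-dependent master equation. These formulations do not decide whether the infinite dimension is needed. Conditions for finite-dimensional reduction were given in [9, 10, 11], for delays in the state and statistics of a prescribed form. The analogous question for nonlinear filters was studied with Lie algebras in [12, 13]. We know of no earlier necessary condition for the optimal feedback of a given delayed problem to factor through an arbitrary continuous finite-dimensional statistic.

In this paper we derive such a condition and use it for two classifications. Theorem 3.1 concerns systems. Within the classes listed there, either a deterministic predictor works for all costs, or for small delays a generic cost has no predictor of any dimension. Theorem 3.2 concerns individual costs for fully actuated systems. Its proof gives a converse to the result of [4, 5]. For $dx=(Ax+Bu)dt+\bar Ax\,dw$ with $B,\bar A$ invertible, any fixed delay and a strictly convex terminal cost in our class, a predictor exists only when the running and terminal costs are quadratic.

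The pending inputs affect the rate at which information arrives, as well as the future state. We show that the optimal action at remaining horizon $s$ records this effect through an iterated integral of the pending inputs up to time $s$. Varying $s$ produces infinitely many independent quantities. The argument borrows the Chen–Fliess expansion [14], control variations with vanishing moments as in high-order maximum principles [15], and the use of Borsuk's theorem in nonlinear approximation [16].

Section 2 formulates the problem, and Section 3 develops the method and the two theorems. Section 4 applies them to linear and scalar systems. Section 5 concludes, and Section 6 contains two deferred proofs.

*Notation.* $\top$ denotes the transpose, $DF$ the Jacobian of $F$, and $E_r=E[\,\cdot\,|\mathcal F_r]$. Vector fields are identified with first-order differential operators, and operators act on vector functions componentwise. "Quadratic" means a polynomial of degree at most two. $\|U\|_1$ is the $L^1$ norm in time.

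## 2 Problem Formulation

We consider the system
$$
dx=\Big[f(x)+\sum_{i=1}^m u_ig_i(x)\Big]dt+\sum_{\nu=1}^d\Big[\sigma_\nu(x)+\sum_{i=1}^m u_i\rho_{\nu i}(x)\Big]dw_\nu ,\tag{2.1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb U\subset\mathbb R^m$. Throughout, the coefficients are smooth and their derivatives of each order $\ge1$ are bounded.

Let $h>0$ be the delay, and put the time origin at the last measurement. The data are $x(0)=x_0$ and the *plan* $v\in C([0,h];\mathbb U)$, which is the input already committed on $[0,h)$. With remaining horizon $s$, the controller chooses
$$U(r)=u(h+r),\qquad 0\le r\le s,$$
square integrable and $(\mathcal F_r)$-progressively measurable. Thus $u(t)$ is $\mathcal F_{t-h}$-measurable. We use the weak formulation, in which the stochastic basis and the Brownian motion are part of the choice. The cost is
$$
J=E\Big[\int_h^{h+s}\Big(\tfrac12|u|^2-\theta(x)^\top u+\ell(x)\Big)dt+\phi(x(h+s))\Big].\tag{2.2}
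$$

Two settings are used.

**(B) Bounded controls.** $\mathbb U$ is the closed ball of radius $R$ about $0$, and $\theta,\ell,\phi$ are Schwartz functions. If $\rho\equiv0$, we take $\theta=0$ and $\sup|g^\top\nabla\phi|<R$. If $\rho\not\equiv0$, we take $\phi=0$ and $\sup|\theta|<R$. The set of costs carries the Schwartz topology.

**(U) Unconstrained controls.** Here $\mathbb U=\mathbb R^m$, $g=B$ is constant, $\rho=0$ and $\theta=0$. The functions $\ell,\phi$ are smooth, with bounded derivatives of each order $\ge2$.

An *optimal action* for $(x_0,v,s)$ is the initial value
$$\kappa=\lim_{\varepsilon\downarrow0}\frac1\varepsilon E\int_0^\varepsilon U(r)dr$$
of an optimal control. The expectation allows for randomization among several optimal controls. Lemma 3.1 shows that optimal actions exist for small $s$.

**Definition 2.1.** Fix the system, the cost and the delay. A *predictor* is a continuous map $\Psi:\mathbb R^n\times C([0,h];\mathbb U)\to\mathbb R^N$, with $N<\infty$, that has the following property. There are $s_0>0$ and maps $\psi_s$ such that $\psi_s(\Psi(x_0,v))$ is an optimal action for all $(x_0,v)$ and all $0<s\le s_0$.

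No regularity is required of $\psi_s$, and $\Psi$ need not be recursively computable. It is essential that $\Psi$ does not depend on $s$, since otherwise one could take the action itself. The LQ feedback of [4, 5] has this form, with $\Psi=E\,x(h)$ and $\psi_s$ linear.

Let $\mathcal L^u$ be the generator of (2.1) for a constant input $u$, and let $\Sigma(x,u)$ be its covariance matrix. Put $G_i^u=\partial_{u_i}\mathcal L^u$. We write $\mathcal L$, $G_i$ and $\Sigma(x)$ when $u=0$. The commutator condition is

$$
\rho\equiv0,\quad\text{and}\quad G_i,\ [\mathcal L,G_i],\ [\mathcal L,[\mathcal L,G_i]],\ \dots\ \text{ are vector fields for every } i.\tag{L}
$$

## 3 The Method of Short-Horizon Expansion

We first expand the optimal action in the remaining horizon. We then compute the response of the expansion to a localized change of the plan. Comparing two plans with the same predictor gives the necessary condition.

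Let $\mathcal P$ be the algebra of smooth functions all of whose derivatives have polynomial growth. For functions in $\mathcal P$, the notation $O(\varepsilon)$ means that each derivative is bounded by $C\varepsilon(1+|x|)^C$. For a deterministic input $v$, put $P^v_{r,t}F(x)=E[F(x(t))\mid x(r)=x]$. Let $P_t$ be the semigroup for zero input.

We use the standard flow estimates [17]. On bounded time intervals, the spatial derivatives of the flow have bounded moments of all orders. For bounded inputs, $E(1+|x(t)|^2)^p\le C(1+|x(r)|^2)^p$ for every real $p$ and deterministic $x(r)$. In (U) the input enters additively and does not affect the bounds on the derivatives. Hence, in both settings, each derivative of $P^v_{r,t}F$ with $F\in\mathcal P$ is bounded by
$$C(1+|x|+\|v\|_1)^C.\tag{3.1}$$
In (B) the propagators also act boundedly on the Schwartz space, uniformly in $v$. Itô's formula gives
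$$
P^v_{r,t}=I+\int_r^tP^v_{r,\tau}\mathcal L^{v(\tau)}d\tau,\qquad
P^{\tilde v}_{r,t}-P^v_{r,t}=\int_r^tP^{\tilde v}_{r,\tau}\big(\mathcal L^{\tilde v(\tau)}-\mathcal L^{v(\tau)}\big)P^v_{\tau,t}\,d\tau .\tag{3.2}
$$

Let $s\le h$ and put $y=x(h)$. The whole path $U$ is then $\mathcal F_h$-measurable. Therefore $J=E\Lambda(y,U)$, where $\Lambda(y,U)$ is the cost of the deterministic input $U$ started from $y$. We write the $L^2(0,s)$ gradient of $\Lambda(y,\cdot)$ as $U(r)-\Theta_r(y,U)$.

Suppose first that $\rho\equiv0$. Define
$$V_\tau=P_\tau\phi+\int_0^\tau P_t\ell\,dt,\qquad \chi_\tau=g^\top\nabla V_\tau .$$
Their derivatives at $\tau=0$ are
$$
V^{(0)}=\phi,\qquad V^{(j)}=\mathcal L^{j-1}(\ell+\mathcal L\phi)\quad(j\ge1),\qquad \chi^{(j)}=g^\top\nabla V^{(j)} .\tag{3.3}
$$
Itô's formula for $V_{s-t}$ gives
$$\Lambda(y,U)=V_s(y)+\int_0^s\Big[\tfrac12|U(t)|^2+U(t)^\top P^U_{0,t}\chi_{s-t}(y)\Big]dt.$$
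By (3.2), the $i$th component of $\Theta_r$ is
$$
\Theta_{r,i}=-P^U_{0,r}\chi_{s-r,i}(y)-\int_r^sU(t)^\top P^U_{0,r}G_iP^U_{r,t}\chi_{s-t}(y)\,dt.\tag{3.4}
$$
If $\rho\not\equiv0$, direct differentiation of (2.2) gives
$$
\Theta_{r,i}=P^U_{0,r}\Big[\theta_i+G_i^{U(r)}\int_r^sP^U_{r,t}\big(\theta^\top U(t)-\ell\big)dt\Big](y).\tag{3.5}
$$
Put $\vartheta=-\chi^{(0)}$ in the first case and $\vartheta=\theta$ in the second.

**Lemma 3.1.** *In either setting there is $s_1\in(0,h]$ such that an optimal control exists for all $(x_0,v)$ and $s\le s_1$. Every optimal control has a version satisfying*
$$U(r)=E_r\Theta_r(y,U),\qquad 0\le r\le s,\tag{3.6}$$
*and its action is $\kappa=EU(0)$. For every $p<\infty$, the quantity $\sup_rE|U(r)|^p$ is bounded uniformly in $s$, in the optimal control, and in bounded $(x_0,v)$.*

The proof is in Section 6.1. Equation (3.6) is the D-FBSDE of the maximum principle with the backward component integrated out.

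We next describe the terms that occur when (3.6) is iterated.

A *tree* is a function built by finitely many applications of three rules. A function of $\mathcal P$ that does not depend on $v$ is a tree at time $h$, called a leaf. The product of two trees at time $t$ is a tree at time $t$. If $H$ is a tree at time $t$ and $r\le t$, then $P^v_{r,t}H$ is a tree at time $r$.

A *monomial* is a random variable built from variables $F(y)$, where $F$ is a leaf, by products and conditional expectations $E_r$. Every monomial is a product $\prod_l H_l(x(t_l))$, with $H_l$ a tree at time $t_l$. Indeed, to apply $E_r$ to such a product, use the Markov property successively on the factors with $t_l>r$, starting with the latest. In particular, the expectation of a monomial is a tree at time $0$ evaluated at $x_0$. The shape of this tree depends only on the monomial and on the order of its times.

A *term of degree $j$* is the integral of a monomial over $j$ time variables in $[0,s]$. The region of integration is specified by inequalities among these variables and any free time variables. Factors such as $r$, $s-r$ and $t-r$ count as integrals of $1$.

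We write $A=\mathcal O_j$ if, for every $M$, the quantity $A$ is a finite sum of terms of degrees at least $j$, plus a remainder that is $O(s^M)$ in every $L^p$. The formulas for the terms must not depend on $v$ or on the optimal control. The remainder must be uniform in the free times, the optimal control and bounded $v$. Degrees add under products, are preserved by $E_r$, and increase by one under integration in time.

For $\mathbb R^m$-valued $F,H$, define
$$C_t(F,H)=\sum_{l}\operatorname{Cov}\big(E_tF_l(y),\,H_l(y)\big).$$
A *moment* is a number $EF(y)$, where $F$ is a leaf. When $\rho\equiv0$, call a pair of integers $0\le\alpha\le\gamma$ *admissible* if $\chi^{(b)}$ is constant for $b<\alpha$ and every $G_i\mathcal L^a\chi^{(b)}$ with $a+b<\gamma$ is constant. The pair $(0,0)$ is always admissible.

**Lemma 3.2.** *In each of the following cases there are a finite list of moments $\mu$ and polynomials $\pi_i$ for which every optimal action has the stated expansion.*

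*(a) If $\rho\equiv0$, $(\alpha,\gamma)$ is admissible and $j=\alpha+\gamma+1$, then*
$$
\kappa_i=\pi_i(s,\mu)+\sum_{a+b=\gamma}\int_0^s\frac{t^a(s-t)^{b+\alpha}}{a!\,b!\,\alpha!}\,C_t\big(\chi^{(\alpha)},G_i\mathcal L^a\chi^{(b)}\big)dt+\mathcal O_{j+1}.\tag{3.7}
$$

*(b) If $\rho\not\equiv0$, then with $j=1$ and with $z=E\theta(y)$ included in $\mu$,*
$$
\kappa_i=\pi_i(s,\mu)+\int_0^sC_t(\theta,G_i^z\theta)\,dt+\mathcal O_{j+1}.\tag{3.8}
$$

*Proof.* Iterate the first identity of (3.2) in (3.4) or (3.5), and expand $\chi_\tau$ in $\tau$. The operator $\mathcal L^u$ is polynomial in $u$. Hence $\Theta_r-\vartheta(y)$ is, up to a remainder, a finite sum of integrals of a function $F(y)$ times a product of components of $U$. Each integral has at least one time variable. By (3.1), Lemma 3.1 and Hölder's inequality, the remainder is $O(s^M)$ in every $L^p$.

If $U$ is a sum of terms up to $O(s^l)$, substitution in (3.6) therefore makes it a sum of terms up to $O(s^{l+1})$. Starting with $l=0$, we obtain
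$$U(r)=E_r\vartheta(y)+\mathcal O_1.$$

In case (b), substitution of this formula in (3.5) at $r=0$ gives
$$\kappa_i=z_i+\int_0^sE\big[(G_i^z\theta)(y)^\top E_t\theta(y)-G_i^z\ell(y)\big]dt+\mathcal O_2.$$
This is (3.8), because $G_i^z$ is affine in $z$.

In case (a), every function $F$ in the expansion is a word in $\mathcal L,G_1,\dots,G_m$ applied to a component of some $\chi^{(b)}$. Its degree is $b$ plus the length of the word, and it carries one factor of $U$ for each letter $G$. Consider a word whose rightmost $G$ acts on $\mathcal L^a\chi^{(b)}$ with $a+b<\gamma$. The result of that operation is constant, so the word vanishes unless this $G$ is also its leftmost letter. Consequently
$$
-\Theta_r(y,U)=P_r\chi_{s-r}(y)+\int_0^sK(r,t)U(t)dt+\mathcal N_r(y,U).\tag{3.9}
$$
Here $K$ is a deterministic, piecewise polynomial function of $r,t,s$. The expansion of $\mathcal N$ starts at degree $\gamma+1$. The part of $\mathcal N_{0,i}$ of exactly that degree is
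$$
\sum_{a+b=\gamma}\int_0^s\frac{t^a(s-t)^b}{a!\,b!}\,U(t)^\top G_i\mathcal L^a\chi^{(b)}(y)\,dt.\tag{3.10}
$$

Write $\bar U=EU$ and $\tilde U=U-\bar U$. Apply $E_r-E$ to (3.9), and substitute repeatedly in the term containing $K$. Since $\chi^{(b)}$ is constant for $b<\alpha$, and $\alpha\le\gamma$, we get
$$
\tilde U(r)=-\frac{(s-r)^\alpha}{\alpha!}(E_r-E)\chi^{(\alpha)}(y)+\mathcal O_{\alpha+1}.\tag{3.11}
$$
Taking expectations in (3.6) gives
$$\bar U(r)=E\Theta_r(y,\bar U)-E\big[\mathcal N_r(y,U)-\mathcal N_r(y,\bar U)\big].$$
The last term is $\mathcal O_j$. At $r=0$, by (3.10) and (3.11), it contributes the sum in (3.7) plus $\mathcal O_{j+1}$.

The expansion of $E\Theta_r(y,\bar U)$ has moments as coefficients, and $\bar U$ occurs in it only under integrals. Repeated substitution thus expresses it as a polynomial in $r,s$ and finitely many moments, plus $\mathcal O_{j+1}$. This proves (3.7). ∎

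We now vary the plan. Fix an input channel $\iota$ and an interior point $\bar u$ of $\mathbb U$, with $\bar u=0$ if $\rho\equiv0$. Put
$$X_0=G_\iota^{\bar u},\qquad X_{l+1}=[\mathcal L^{\bar u},X_l].$$
Let $k\ge0$ be such that $X_0,\dots,X_{k-1}$ are vector fields. Then $X_k$ is the sum of a vector field and $\frac12\operatorname{tr}(S\nabla^2)$, with $S(x)$ symmetric. We call $S$ a *defect*. Define
$$
\Gamma(F,H)=\sum_l\big(\nabla P^v_{0,h}F_l\big)^\top S\,\big(\nabla P^v_{0,h}H_l\big)\Big|_{x_0}.
$$

**Lemma 3.3.** *Let $v=\bar u$ near $0$, and let $\zeta_0\in C_c^\infty(0,1)$. For small $\delta$, put*
$$q=2k+4,\qquad \zeta(t)=\delta^q\zeta_0(t/\delta),\qquad \eta=(-1)^k\zeta^{(k+2)}.$$
*Replacing $v$ by $v+\eta e_\iota$ changes each tree at time $0$ by $O(\delta^{q-1})$. For $t\le\delta$, it changes $C_t(F,H)$ by*
$$\zeta'(t)\,\Gamma(F,H)+O(\delta^q).$$
*The estimates are uniform in the times of the tree and for $\zeta_0$ bounded in $C^{k+2}$.*

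*Proof.* We have $\|\eta\|_\infty^2=O(\delta^q)$. By (3.2), a tree $H$ therefore changes by $\dot H+O(\delta^q)$, where $\dot H$ is its first variation. This variation is computed by the product rule from
$$\dot P_{r,t}=\int_r^t\eta(\tau)P_{r,\tau}X_0P_{\tau,t}\,d\tau.$$
We omit the superscript $v$ in this proof.

Put $\beta_l=(-1)^{k-l}\zeta^{(k-l+2)}$, so that $\beta_0=\eta$, $\beta_k=\zeta''$ and $\beta_{l+1}'=-\beta_l$. The operator
$$Y(\tau)=\sum_{l=0}^{k-1}\beta_{l+1}(\tau)X_l$$
is a vector field, and it vanishes for $\tau\notin(0,\delta)$. A telescoping sum gives
$$Y'+[\mathcal L^{\bar u},Y]=-\eta X_0+\zeta''X_k.$$
Integrating the $\tau$-derivative of $P_{r,\tau}Y(\tau)P_{\tau,t}$, we obtain
$$\dot P_{r,t}=Y(r)P_{r,t}-P_{r,t}Y(t)+\int_r^t\zeta''(\tau)P_{r,\tau}X_kP_{\tau,t}\,d\tau.$$

For a tree $H$ at time $t$, define $\mathcal RH=\dot H-Y(t)H$. Then $\mathcal R$ vanishes on leaves. It obeys the product rule, because $Y(t)$ is a vector field. It also satisfies
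$$
\mathcal R(P_{r,t}H)=P_{r,t}\mathcal RH+\int_r^t\zeta''(\tau)P_{r,\tau}X_kP_{\tau,t}H\,d\tau.\tag{3.12}
$$
By induction on the tree, $\mathcal RH=O(\|\zeta''\|_1)=O(\delta^{q-1})$. Since $Y(0)=0$, the first assertion follows.

For the second assertion, it suffices to take scalar $F,H$. Put $F_t=P_{t,h}F$ and $H_t=P_{t,h}H$. Then $C_t(F,H)$ is the value of $P_{0,t}(F_tH_t)-F_0H_0$ at $x_0$. Propagation over a subinterval of $[0,\delta]$ changes a function by $O(\delta)$. Thus (3.12) gives
$$\mathcal RF_t=-\zeta'(t)X_kF_0+O(\delta^q),$$
and likewise for $H_t$. In particular $\mathcal R(F_0H_0)=O(\delta^q)$. Applying (3.12) once more,
$$\mathcal R\,P_{0,t}(F_tH_t)=\zeta'(t)\big[X_k(F_0H_0)-F_0X_kH_0-H_0X_kF_0\big]+O(\delta^q).$$
The bracket equals $\nabla F_0^\top S\,\nabla H_0$. ∎

**Lemma 3.4.** *Suppose that a predictor exists for the given cost and delay. Take any $x_0$, any defect, any plan equal to the corresponding $\bar u$ near $0$, and any $i$. If $\rho\equiv0$, then*
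$$
\Gamma\big(\chi^{(\alpha)},G_i\mathcal L^a\chi^{(b)}\big)=0\quad\text{whenever }(\alpha,a+b)\text{ is admissible}.\tag{3.13}
$$
*If $\rho\not\equiv0$, then*
$$\Gamma(\theta,G_i^z\theta)=0,\qquad z=P^v_{0,h}\theta(x_0).\tag{3.14}$$

*Proof.* Let $j$ and $\mu$ be as in Lemma 3.2. In the integrand of (3.7) or (3.8), including the sum, replace $C_t$ by $\Gamma$. The result $c(t,s)$ is a homogeneous polynomial of degree $j-1$. The polynomials $t^a(s-t)^{b+\alpha}$ are linearly independent, so it suffices to show that $c=0$.

Choose a finite-dimensional subspace of $C_c^\infty(0,1)$ whose dimension exceeds the number of components of $(\Psi,\mu)$. The Borsuk–Ulam theorem says that a continuous map from the unit sphere of a finite-dimensional space to a space of smaller dimension identifies two antipodal points. For each small $\delta$, it gives a unit vector $\zeta_0$ for which the plans $v\pm\eta e_\iota$ have the same $\Psi$ and the same $\mu$.

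These two plans share an optimal action for every $s\le\delta$. Subtract their expansions. The terms $\pi_i(s,\mu)$ cancel. In case (b), the common value of $z$ differs from its value at $v$ by $O(\delta^{q-1})$.

By Lemma 3.3, the expectation of each term of degree at least $j+1$ changes by $O(\delta^{j+1}\delta^{q-1})$. We take $M=q+j$ in the remainder. With $s=\delta\tau$, the second assertion of Lemma 3.3 now yields
$$0=2\delta^{q+j-1}\int_0^\tau c(t,\tau)\zeta_0'(t)dt+O(\delta^{q+j}),\qquad 0<\tau\le1.$$
Let $\delta\to0$ and use compactness of the sphere. We obtain a nonzero $\zeta_0\in C_c^\infty(0,1)$ for which this integral vanishes for all $\tau$.

Suppose that $c\ne0$. By homogeneity, $c=(\tau-t)^l\tilde c$ for some $l$, with $\tilde c(\tau,\tau)\ne0$ for $\tau>0$. Differentiating $l+1$ times gives
$$l!\,\tilde c(\tau,\tau)\zeta_0'(\tau)+\int_0^\tau\partial_\tau^{l+1}c(t,\tau)\,\zeta_0'(t)dt=0.$$
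Since $\zeta_0$ vanishes near $0$, Gronwall's inequality forces $\zeta_0=0$. This is a contradiction. ∎

The first theorem uses the following classes of systems. Each comes with a corrected drift $\bar f$ of at most linear growth.

| Class | Assumption | Corrected drift $\bar f$ |
|---|---|---|
| 1 | $d=1$, and $f,g,\sigma$ are real analytic | $f-\frac12(D\sigma)\sigma$ |
| 2 | $\sigma$ is constant, and $f,g$ are real analytic | $f$ |
| 3 | $f,g,\sigma$ are affine | $f$ |
| 4 | $\lambda I\le\Sigma\le\lambda^{-1}I$ for some $\lambda>0$ | $\mathcal L-\frac12\Delta$ |
| 5 | $\sigma\equiv0$ | $f$ |

Here $\Delta$ is the Laplace–Beltrami operator of the metric $\Sigma^{-1}$.

**Theorem 3.1.** *(a) Suppose that (L) fails. There is $h_0>0$ such that, for each $h<h_0$, an open dense set of costs in (B) admits no predictor. If $f$ is affine and $g,\rho$ are constant, this holds for every $h>0$.*

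*(b) Suppose that (L) holds and that the system belongs to one of Classes 1–5. For every $h>0$, the map*
$$
\Psi(x_0,v)=\xi(h),\qquad \dot\xi=\bar f(\xi)+g(\xi)v,\quad \xi(0)=x_0,\tag{3.15}
$$
*is a predictor for every cost in (B) or (U). Moreover, for every horizon, the problem is equivalent to a delay-free problem on $\mathbb R^n$ whose initial state is a function of $\Psi(x_0,v)$.*

*Proof.* Part (b) is verified in Section 6.2.

For (a), take $v\equiv\bar u$ and $i=\iota$. The left side of (3.13) with $\alpha=a=b=0$, or of (3.14), is a continuous polynomial in the cost. If this polynomial is nonzero, it is nonzero on an open dense set, and Lemma 3.4 applies there. We exhibit a nonzero homogeneous part $Q_h$.

If $\rho\equiv0$, choose $\iota$ and the least $k$ for which $X_k$ is not a vector field. The field $g_\iota$ cannot vanish throughout the open set $\{S\neq0\}$, since $X_k$ would then vanish there. Choose $x_0$ with $S(x_0)\ne0$ and $g_\iota(x_0)\ne0$. For $\phi=\varphi$, the polynomial is
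$$Q_h(\varphi)=\sum_l\Gamma(G_l\varphi,G_\iota G_l\varphi).$$

If $\rho\not\equiv0$, choose $\iota$ and $x_0$ with some $\rho_{\nu\iota}(x_0)\ne0$. We have $\partial_{u_\iota}^2\Sigma=2\sum_\nu\rho_{\nu\iota}\rho_{\nu\iota}^\top$. Hence we can choose $\bar u$ with $S(x_0)=\partial_{u_\iota}\Sigma(x_0,\bar u)\ne0$, and take $k=0$. For $\theta=\varphi e_\iota$, the cubic part of (3.14) is
$$Q_h(\varphi)=P^v_{0,h}\varphi(x_0)\;\Gamma\Big(\varphi,\sum_\nu\rho_{\nu\iota}^\top(\nabla^2\varphi)\rho_{\nu\iota}\Big).$$

If $Q_h$ vanished on real Schwartz functions, then by complexification and dominated convergence it would vanish on every $\varphi_\omega(x)=\exp(\mathrm i\omega^\top(x-x_0))$. At $h=0$, the quantity $Q_0(\varphi_\omega)$ is a polynomial in $\omega$. Up to a nonzero constant, its top-degree part in the two cases is
$$(g_\iota^\top\omega)\,|g^\top\omega|^2\;\omega^\top S\omega
\qquad\text{or}\qquad
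\sum_\nu(\rho_{\nu\iota}^\top\omega)^2\;\omega^\top S\omega,$$
with coefficients evaluated at $x_0$. Both are nonzero polynomials. Fix $\omega$ with $Q_0(\varphi_\omega)\ne0$. By continuity, $Q_h(\varphi_\omega)\ne0$ for all small $h$.

Finally, let $Df=A$, $g$ and $\rho$ be constant, and fix any $h$. Then $Q_h(\varphi_\omega)$ is a nonzero homogeneous polynomial in $\omega$ multiplied by $\Gamma(\varphi_\omega,\varphi_\omega)$. In the second case there is a further factor that tends to $1$ as $\omega\to0$. The Jacobian of the flow has expectation $e^{Ah}$, so
$$\Gamma(\varphi_\omega,\varphi_\omega)=-\omega^\top e^{Ah}S(x_0)e^{A^\top h}\omega+O(|\omega|^3).$$
Thus $Q_h(\varphi_\omega)\ne0$ for suitable small $\omega$. ∎

**Remark 3.1.** For the noisy pendulum $dx_1=x_2dt$, $dx_2=(\sin x_1+u)dt+dw$, the operator $X_4$ contains $-\sin x_1\,\partial_2^2$. Hence (L) fails. For the unicycle, with $f=0$, $g_1=(\cos x_3,\sin x_3,0)^\top$ and $g_2=(0,0,1)^\top$, condition (L) holds under additive noise in $(x_1,x_2)$. It fails under additive noise in the heading $x_3$.

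LQ problems escape Lemma 3.4 because all the functions $G_i\mathcal L^a\chi^{(b)}$ are constant. The second theorem gives conditions under which there is no other exception.

**Theorem 3.2.** *In setting (U), let $B$ be square and invertible. Assume one of the following:*

- *$n=1$ and (L) fails;*
- *$\phi$ is strictly convex, and the matrices $\Sigma(x)-\Sigma(0)$, $x\in\mathbb R^n$, span all symmetric matrices.*

*Then the following statements are equivalent.*

*(i) A predictor exists for each delay in some sequence tending to zero.*

*(ii) Either $f$ is affine and all the functions $V^{(j)}$ in (3.3) are quadratic, or $\phi$ is affine and $\ell+\mathcal L\phi$ is constant.*

*(iii) The mean $E\,x(h)$ is a predictor for every $h>0$.*

*Proof.* Assume (i). The values of the defects span all symmetric matrices. For $n=1$ this follows from the failure of (L). Under the second hypothesis it follows by taking $k=1$, for which $S=-(Be_\iota\cdot\nabla)\Sigma$.

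Fix $x_0,z\in\mathbb R^n$. For each delay in the sequence, choose a plan vanishing near $0$, with $B\int_0^h v=z-x_0$ and with $\|v\|_1$ bounded independently of $h$. As $h\to0$, the state $x(h)$ tends to $z$ and the Jacobian of the flow tends to $I$, in every $L^p$. Hence $\nabla P^v_{0,h}F(x_0)\to\nabla F(z)$ for $F\in\mathcal P$.

We pass to the limit in (3.13), and then vary $x_0$ and the defect. Since $B$ is invertible, we find that
$$
(D\chi^{(\alpha)})^\top\,\partial_iD\big(\mathcal L^a\chi^{(b)}\big)\ \text{ is skew-symmetric on }\mathbb R^n\tag{3.16}
$$
for every $i$, whenever $(\alpha,a+b)$ is admissible.

Suppose first that all $\chi^{(j)}$ are constant. Then $\phi$ is not strictly convex, so $n=1$. All $V^{(j)}$ are affine, and $V^{(2)}=(V^{(1)})'f$. Therefore $f$ is affine or $V^{(1)}$ is constant, and (ii) holds.

Otherwise, let $\alpha$ be the first index with $\chi^{(\alpha)}$ nonconstant, and put $W=D\chi^{(\alpha)}$. The pair $(\alpha,\alpha)$ is admissible. Taking $(a,b)=(0,\alpha)$ in (3.16) shows that $W^\top W$ is constant.

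If $n=1$, it follows that $W$ is a nonzero constant. If $\phi$ is strictly convex, then $\alpha=0$ and
$$B^\top W^\top WB=(B^\top\nabla^2\phi\,B)^2.$$
By uniqueness of the positive semidefinite square root, $\nabla^2\phi$ is constant. Strict convexity makes it positive definite. In both cases $W$ is constant and invertible.

Suppose that some $\mathcal L^a\chi^{(b)}$ is not affine, and choose one with $a+b$ minimal. Then $(\alpha,a+b)$ is admissible. Put $H=W^\top\mathcal L^a\chi^{(b)}$. By (3.16), the array $\partial_i\partial_jH_l$ is antisymmetric in $(j,l)$. It is also symmetric in $(i,j)$, so it is zero. Thus $H$ is affine, which is a contradiction.

Hence all $\mathcal L^a\chi^{(b)}$ are affine. In particular, all $V^{(j)}$ are quadratic. Since $\mathcal L\chi^{(\alpha)}=Wf$, the drift is affine. This proves (ii).

Now assume (ii). In its second alternative, $\chi_\tau$ is a fixed constant vector, and (3.4) shows that the optimal control is constant. In its first alternative, the functions $V^{(j)}$ with $j\ge1$ span a finite-dimensional $\mathcal L$-invariant space. By (3.2), this space is also $P_t$-invariant. Hence
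$$V_\tau=\phi+\int_0^\tau P_tV^{(1)}dt$$
is quadratic, and $\chi_\tau$ is affine. Since $f$ is affine, (3.4) is affine in $(y,U)$.

Taking expectations in (3.6) gives $EU(r)=\Theta_r(Ey,EU)$. For small $s$, this linear integral equation has a unique solution. Thus $\kappa$ is a function of $Ey$, which proves (iii). Finally, (iii) implies (i). ∎

## 4 Application to Linear and Scalar Control Problems with Delay

We first apply the results to the system of [4, 5],
$$dx=(Ax+Bu)dt+(\bar Ax+\bar Bu)dw.\tag{4.1}$$

**Corollary 4.1.** *Fix any $h>0$.*

*(a) Every cost in (B) admits a predictor if and only if $\bar B=0$ and $\bar AA^jB=0$ for all $j\ge0$. Otherwise an open dense set of these costs admits none.*

*(b) In setting (U), let $\bar B=0$, let $B$ and $\bar A$ be invertible, and let $\phi$ be strictly convex. A predictor exists if and only if $\ell$ and $\phi$ are quadratic.*

*Proof.* Let $\bar B=0$, and let $b$ be a constant vector field. The second-order part of $[\mathcal L,b]$ vanishes exactly when
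$$\bar Ab(\bar Ax)^\top+\bar Ax(\bar Ab)^\top=0\quad\text{for all }x.$$
Taking $x=b$ shows that this is equivalent to $\bar Ab=0$. In that case $[\mathcal L,b]=-Ab$. The condition in (a) is therefore (L), and Theorem 3.1 applies.

In (b), quadratic costs satisfy (ii) of Theorem 3.2, so they admit a predictor. For the converse, we derive (3.16) from the single delay $h$. Let $Z_{t,h}$ be the fundamental matrix of $dx=Ax\,dt+\bar Ax\,dw$. Then
$$x(h)=Z_{0,h}x_0+\int_0^hZ_{t,h}Bv(t)dt.$$
Choose plans that concentrate near $h$, with $B\int v=z$ and bounded $L^1$ norm. Take $x_0=\varepsilon x$. As the plans concentrate and $\varepsilon\to0$,
$$\nabla P^v_{0,h}F(x_0)\longrightarrow e^{A^\top h}\nabla F(z).$$

The defect for $k=1$ is linear in $x_0$, so we may divide (3.13) by $\varepsilon$ before taking the limit. The matrices
$$e^{Ah}\bar A\big(Be_\iota x^\top+x\,e_\iota^\top B^\top\big)\bar A^\top e^{A^\top h}$$
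span all symmetric matrices. This gives (3.16).

The argument following (3.16) shows that $\phi$ and $\ell+\mathcal L\phi$ are quadratic. For (4.1), the operator $\mathcal L$ preserves quadratic functions. Hence $\ell$ is quadratic. ∎

**Remark 4.1.** Consider $dx=u\,dt+x\,dw$ with $\ell=0$ and $\phi(x)=x^2+\varepsilon\sqrt{1+x^2}$. For $\varepsilon=0$ there is a one-dimensional predictor. For every $\varepsilon>0$ and every $h>0$, there is no predictor of any finite dimension.

For scalar systems, the two theorems give a complete list.

**Corollary 4.2.** *Consider $dx=(f(x)+u)dt+\sigma(x)dw$ on $\mathbb R$ in setting (U). Predictors exist for a sequence of delays tending to zero if and only if at least one of the following holds:*

1. *$\sigma\equiv0$;*
2. *$f$ is affine and $\sigma$ is constant;*
3. *$f$ is affine, and $\sigma^2$, $\ell$ and $\phi$ are quadratic;*
4. *$f$ and $\ell+\mathcal L\phi$ are affine, and $\phi$ is quadratic;*
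5. *$\phi$ is affine and $\ell+\mathcal L\phi$ is constant.*

*In each case a one-dimensional predictor exists for every delay.*

*Proof.* The operator $X_1$ is a vector field exactly when $\sigma^2$ is constant. In that case, $X_2$ is a vector field exactly when $\sigma^2f''=0$, and then so are all later $X_k$. Thus (L) means case 1 or case 2, where Theorem 3.1(b) applies.

If (L) fails, we use Theorem 3.2. Cases 3–5 imply its condition (ii), and the second alternative of (ii) is case 5. Assume the first alternative. If $V^{(1)}$ is affine, we have case 4. Otherwise, the identity
$$V^{(2)}=f\,(V^{(1)})'+\tfrac12\sigma^2(V^{(1)})''$$
shows that $\sigma^2$ is quadratic. Then $\ell=V^{(1)}-\mathcal L\phi$ is quadratic, which is case 3. ∎

**Remark 4.2.** Cases 1–3 are the three situations recalled in the Introduction. Cases 4 and 5 are degenerate. Once Itô's formula moves the terminal cost into the integral, their integrand is affine in the state or independent of it.

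## 5 Conclusions

We obtained a necessary condition for the optimal feedback of a delayed stochastic control problem to factor through a finite-dimensional predictor, even one designed for that particular cost. In Classes 1–5, condition (L) is necessary and sufficient for all costs in (B) to admit predictors for all delays. Under the hypotheses of Theorem 3.2, the exceptional costs are determined completely. In particular, for the systems and costs of Corollary 4.1(b), the predictor form of the LQ solution extends to no nonquadratic cost.

Three questions are not settled here. We have not proved that (L) is sufficient outside Classes 1–5. For general nonlinear systems, nonexistence is proved only for small delays. For underactuated systems, we treat generic costs but do not list the exceptions.

## 6 Appendices

### 6.1 Proof of Lemma 3.1

**Setting (B).** The operators in (3.4) and (3.5) act boundedly on the Schwartz space. By (3.2), uniformly in $y$,
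$$|\Theta_r(y,U)-\vartheta(y)|\le Cs,$$
$$|\Theta_r(y,U)-\Theta_r(y,\hat U)|\le C\big(s|U(r)-\hat U(r)|+\|U-\hat U\|_1\big).$$
For small $s$, the map $\Theta$ takes values in $\mathbb U$, and $U\mapsto U-\Theta$ is strongly monotone in $L^2(0,s)$. Thus $\Lambda(y,\cdot)$ is strictly convex.

Consider the mean-square continuous $\mathbb U$-valued processes adapted to the filtration of $w$, with the norm $\sup_r(E|U(r)|^2)^{1/2}$. The right side of (3.6) is a contraction on this set. Its fixed point satisfies (3.6) on every stochastic basis, since future increments of $w$ are independent of $\mathcal F_r$. By convexity, it is the only minimizer on that basis. Its cost does not depend on the basis. Boundedness and mean-square continuity give the remaining assertions.

**Setting (U).** We have $\|U\|_1^2\le s\int_0^s|U|^2$. For small $s$, the quadratic growth of the costs therefore gives
$$\Lambda(y,U)\ge\tfrac14\int_0^s|U|^2dr-C(1+|y|^2).$$
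Put $\mathcal I(r)=\int_0^rU$. Subtracting $B\mathcal I$ from the state gives an equation whose coefficients are Lipschitz in $\mathcal I$. Hence $\Lambda-\frac12\int|U|^2$ is continuous in $(y,\mathcal I)$ for the uniform norm, and $\Lambda$ is lower semicontinuous.

Along a minimizing sequence, the laws of $(w,y,\mathcal I)$ are tight, and the law of $(w,y)$ is fixed. In a weak limit, future increments of $w$ remain independent of the joint past of $(w,\mathcal I)$. The limit is therefore admissible. The lower bound and lower semicontinuity show that it is optimal.

Bounded adapted variations of any optimal control give (3.6) for almost every $r$. Let $x^U$ be the state started from a fixed $y$ under a deterministic input $U$, and let $Z_{r,t}$ be the Jacobian of its flow. Direct differentiation of the cost gives
$$\Theta_r(y,U)=-B^\top E\Big[Z_{r,s}^\top\nabla\phi(x^U(s))+\int_r^sZ_{r,t}^\top\nabla\ell(x^U(t))dt\Big].$$
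Thus $\Theta_r$ is continuous in $r$, and $|\Theta_r|\le C(1+|y|+\|U\|_1)$. We use the right side of (3.6) as the version of $U$. Then $EU(r)$ is continuous, so $\kappa=EU(0)$. Moreover,
$$|U(r)|\le CE_r(1+|y|)+(\mathcal A|U|)(r),\qquad (\mathcal AH)(r)=CE_r\int_0^sH(t)dt.$$

For every $p\ge1$, the positive operator $\mathcal A$ has norm at most $Cs$ with respect to $\sup_r(E|H(r)|^p)^{1/p}$. Take $Cs\le\frac12$. The norm of $U$ is finite for $p=2$, so iteration bounds $|U|$ by the Neumann series of $\mathcal A$ applied to $CE_r(1+|y|)$. This series converges for every $p$, which proves the moment bounds. ∎

### 6.2 Proof of Theorem 3.1(b)

Put $\mathcal L_0=\mathcal L-\bar f$. Let $\Xi_\tau$ be the flow of $\bar f$, and define
$$g_i^\tau=(D\Xi_\tau)^{-1}\,g_i\circ\Xi_\tau.$$

**Step 1: $\mathcal L_0$ commutes with every $g_i^\tau$.** For a vector field $X$, the commutator $[\mathcal L,X]$ is a vector field exactly when
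$$(X\cdot\nabla)\Sigma-(DX)\Sigma-\Sigma(DX)^\top=0.\tag{6.1}$$
Let $X_k$ be the $k$-fold commutator of $\mathcal L$ with $G_i$. Under (L), every $X_k$ satisfies (6.1). We check that $[\mathcal L_0,X_k]=0$ in each class.

In Class 1, equation (6.1) reads $[X,\sigma]\sigma^\top+\sigma[X,\sigma]^\top=0$. Thus $[X,\sigma]=0$ where $\sigma\neq0$. The same holds in the interior of the zero set of $\sigma$, and hence everywhere. Therefore $X$ commutes with $\mathcal L_0=\frac12(\sigma\cdot\nabla)^2$.

In Classes 2 and 3, equation (6.1) reduces the commutator to
$$[\mathcal L_0,X]=\tfrac12\sum_l\operatorname{tr}(\Sigma\nabla^2X^l)\,\partial_l.$$
In Class 2, choose linear coordinates with $\Sigma=\operatorname{diag}(I_r,0)$. Then $\partial_jX^l=0$ for $j\le r<l$, and $\partial_jX^l=-\partial_lX^j$ for $j,l\le r$. All second derivatives of $X$ in the first $r$ variables therefore vanish, and so does the commutator. In Class 3, induction shows that $X_k$ is affine, which gives the same conclusion.

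In Class 4, equation (6.1) says that $X$ is a Killing field. Killing fields commute with $\Delta$ and form a space of dimension at most $n(n+1)/2$ [18]. In Class 5, $\mathcal L_0=0$.

It follows that $X_{k+1}=[\bar f,X_k]$. Hence $X_k$ is the $k$th derivative of $g_i^\tau$ at $\tau=0$. In Classes 1–3, the coefficients of $[\mathcal L_0,g_i^\tau]$ are analytic in $\tau$ with zero Taylor series, so they vanish. In Class 4, the span of the $X_k$ is finite dimensional and invariant under $[\bar f,\cdot\,]$, so it contains every $g_i^\tau$. Class 5 is immediate.

**Step 2: change of variables.** Extend $u$ by zero after $h+s$. Formula (3.15) also makes sense for integrable plans. Define
$$\Phi_t=\Xi_{-h}\circ\Psi\big(\cdot\,,u(t+\cdot)\big).$$
This is an $\mathcal F_t$-measurable diffeomorphism, absolutely continuous in $t$. It is the time-$h$ map of the field $\tau\mapsto\sum_iu_i(t+\tau)g_i^\tau$. Step 1 therefore gives
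$$\mathcal L_0(F\circ\Phi_t)=(\mathcal L_0F)\circ\Phi_t.\tag{6.2}$$
For a solution of $\dot\xi=\bar f(\xi)+g(\xi)u$, we have $\Phi_t(\xi(t))=\Xi_{-h}(\xi(t+h))$. Differentiating this identity gives, for almost every $t$,
$$
\Big(\partial_t+\bar f+\sum_iu_i(t)g_i\Big)(F\circ\Phi_t)=\Big[\Big(\bar f+\sum_iU_i(t)g_i^h\Big)F\Big]\circ\Phi_t.\tag{6.3}
$$

Put $z(t)=\Phi_t(x(t))$. Adding (6.2) and (6.3) identifies the drift of $z$ in Itô's formula. The second-order part of (6.2) gives $D\Phi_t\,\Sigma\,D\Phi_t^\top=\Sigma\circ\Phi_t$. Hence
$$D\Phi_t(x(t))\,\sigma(x(t))=\sigma(z(t))\,O(t)$$
for a progressively measurable orthogonal matrix $O(t)$. By Lévy's characterization, $\tilde w=\int O\,dw$ is a Brownian motion for the same filtration. We obtain
$$
dz=\Big[f(z)+\sum_iU_i(t)g_i^h(z)\Big]dt+\sigma(z)d\tilde w,\qquad z(0)=\Xi_{-h}(\Psi(x_0,v)).\tag{6.4}
$$
Conversely, let $(U,z)$ be a weak solution of (6.4). The same identities show that $x(t)=\Phi_t^{-1}(z(t))$ is a weak solution of (2.1), with data $(x_0,v)$ and the same $U$.

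**Step 3: the cost.** Apply Step 2 with $U=0$ and any deterministic integrable plan. Then $\Phi_h$ is the identity, so $x(h)=z(h)$. It follows that
$$P^v_{0,h}F(x_0)=P_hF\big(\Xi_{-h}(\Psi(x_0,v))\big).$$
For a general control, $x(t)$ and the inputs on $[t,t+h]$ are $\mathcal F_t$-measurable. Conditioning therefore gives $E_tF(x(t+h))=P_hF(z(t))$, and
$$
J=E\Big[\int_0^s\Big(\tfrac12|U(t)|^2+P_h\ell(z(t))\Big)dt+P_h\phi(z(s))\Big].\tag{6.5}
$$

The delayed problem and the delay-free problem (6.4)–(6.5) thus have the same value and the same optimal laws of $U$. The data enter the latter only through $\Psi(x_0,v)$. Together with Lemma 3.1, this shows that the continuous map (3.15) is a predictor. ∎
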